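\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\gd}{\dot\gamma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\gs}{\geqslant}
\newcommand{\ls}{\leqslant}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dist}{\operatorname{dist}}

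\title{Critical yield numbers of random suspensions in Bingham fluids and branching slip lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of finding the yield stress that holds a random suspension of heavy rigid particles at rest in a container of Bingham fluid. The flow is in-plane or fully three-dimensional, and each particle is free to translate and rotate. For a container of side $L$ and a suspension of volume fraction $\phi$ with finite range of dependence and positive structure factor, we show that the critical yield number is, up to constant factors, $(\log L/|\log\phi|)^{1/3}$ in space and $(\log L/|\log\phi|)^{1/2}+\phi^{1/2}(\log L)^{3/4}$ in the plane. Hence no yield stress holds arbitrarily large samples. The last term is attained by branching slip lines. It extends the theorem of Leighton and Shor from the total variation to the plastic dissipation of incompressible flows, which has no coarea formula. Finally, we show that at a large fixed yield number $Y$ the mean settling speed lies between $\phi^{CY^3}$ and $\phi^{cY^3}$ in space, whereas in the plane it diverges like $\log L$.
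\end{abstract}

\section{Introduction}\label{sec:intro}

Some forty years ago, Beris, Tsamopoulos, Armstrong \& Brown \cite{Beris} computed how heavy a sphere must be in order to sink in a Bingham fluid. At about the same time, Randolph \& Houlsby \cite{RH} solved the corresponding plane problem for a disc. In both cases the answer is a \emph{critical yield number} $Y_c$: the particle stays at rest exactly when the ratio of yield stress to buoyancy stress is at least $Y_c$. This ability to hold particles is a main reason for using yield stress fluids as drilling muds, concretes and food products; see \cite{BFO}.

Such materials contain very many particles, placed at random, and the value for one particle does not decide whether they are stable. Neighbours can settle together when each alone would be held \cite{CWF}. One would therefore like to know $Y_c$ for a suspension, as a function of its volume fraction $\phi$.

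The mathematical theory has been developed for anti-plane flows, where the velocity is a scalar. It starts with the work of Mosolov \& Miasnikov \cite{MM} on ducts. Frigaard, Iglesias, Mercier, P\"oschl \& Scherzer \cite{FIMPS} reduced the yield limit of particles with a common velocity to two Cheeger-type problems. In periodic arrays they found a transition from individual to collective, or \emph{convective}, settling. They left open the in-plane problem, and asked what happens when particles have their own velocities or are moved off the lattice. Independent velocities were then treated in \cite{IMS}, still for anti-plane flows.

For in-plane flows, random configurations have been studied by computation. Koblitz, Lovett \& Nikiforakis \cite{KLN} distinguish three regimes as the yield number increases: all particles settle, only some clusters settle, and finally, above a threshold depending on $\phi$, the suspension is arrested. Chaparian \& Frigaard \cite{CF} compute similar thresholds for random clouds of bubbles. We know of no rigorous result on how these thresholds behave in large samples.

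In this paper we determine the order of $Y_c$ for random suspensions of freely moving particles, in the plane ($d=2$) and in space ($d=3$). If the side of the container is $L$ particle radii, then with high probability $Y_c$ lies between two constant multiples of
\begin{equation}\label{eq:law}
\Yc:=\begin{cases}
\Big(\dfrac{\log L}{\log(1/\phi)}\Big)^{1/2}+\phi^{1/2}(\log L)^{3/4}, & d=2,\\[3mm]
\Big(\dfrac{\log L}{\log(1/\phi)}\Big)^{1/3}, & d=3,
\end{cases}
\end{equation}
the constants being independent of both $L$ and $\phi$. In particular there is no critical yield number depending on $\phi$ alone, and the arrested regime disappears as $L\to\infty$. In space, the order of $Y_c$ is set by the densest clusters. In a large plane container it is set by a convective mechanism that involves all length scales.

The exponents in \eqref{eq:law} are known from a different subject. Leighton \& Shor \cite{LS} found the power $3/4$ for minimax matching of random points in the plane, and Shor \& Yukich \cite{SY} found the power $1/d$ for $d\gs3$; see also \cite{Tal}. The plane result rests on a Cheeger problem in which area is replaced by the integral of a noise. The same problem governs the random field Ising model \cite{DW}, and its leading constant has recently been shown to exist \cite{OPW,COP,COPW}. These works concern sets and curves or, by the coarea formula, the total variation of a scalar. They do not bound $Y_c$, since the plastic dissipation of a vector field has no such decomposition into level sets. By Ornstein's theorem \cite{Orn} it does not even control the total variation of the components. Their lower bounds do not transfer either, because an incompressible rigid block cannot slide along a rough curve.

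For the upper bound in the plane we replace level sets by a martingale. We sample a point from the dissipation and reveal it through noisy observations, as in Eldan's stochastic localization \cite{Eld} and its Bayesian form \cite{EM}. The noise is elongated in a direction that is steered towards the local slip direction by a gradient step, of the kind used in online optimization \cite{Zin}. For the lower bound we keep the greedy scale-by-scale choice of \cite{LS,DW}, but we split slip lines in two where those authors bend a curve.

\subsection{Summary and outline}
Section \ref{sec:model} describes the flow and the class of random suspensions.\\
In Section \ref{sec:yield} we state the main results, Theorem \ref{thm:main} on $Y_c$ and Theorem \ref{thm:speed} on the settling speed, and we replace the rigid particles by a random load.\\
Section \ref{sec:upper} contains the upper bound for $Y_c$, whose plane case is the core of the paper.\\
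In Section \ref{sec:lower} we construct the two settling mechanisms and complete the proofs.\\
Section \ref{sec:examples} gives examples and lists what remains open.

\section{Modelling}\label{sec:model}

A Bingham fluid with density $\hat\rho_f$, plastic viscosity $\hat\mu_f$ and yield stress $\hat\tau_Y$ contains rigid particles of density $\hat\rho_s>\hat\rho_f$, each of which fits in a ball of radius $\hat a$. Gravity has magnitude $\hat g$ and points along the unit vector $e\in\R^d$, $d\in\{2,3\}$. Inertia is neglected. We scale lengths with $\hat a$, stresses with $(\hat\rho_s-\hat\rho_f)\hat g\hat a$ and velocities with $(\hat\rho_s-\hat\rho_f)\hat g\hat a^2/\hat\mu_f$. The one material parameter left is the yield number
\[
Y:=\frac{\hat\tau_Y}{(\hat\rho_s-\hat\rho_f)\hat g\hat a}.
\]

The container is $\Omega=(0,L)^d$, with no-slip walls, and the particles occupy $\Omega_s\subset\Omega$. We write $\Ec u=\frac12(\nabla u+\nabla u^T)$ and $\gd(u)=\sqrt2\,|\Ec u|$, with the Frobenius norm. Velocities are extended by zero outside $\Omega$, and the admissible ones form the space
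\[
\Vc:=\{u\in H^1_0(\Omega;\R^d):\ \div u=0,\ \ \Ec u=0\text{ in }\Omega_s\}.
\]
In the usual variational formulation (see \cite{PF}), the velocity $u_Y$ is the minimizer over $\Vc$ of
\[
\Gc(u):=\frac12\int_\Omega\gd(u)^2+Y\int_\Omega\gd(u)-\int_{\Omega_s}u\cdot e .
\]
This includes the balance of force and torque on each particle. Since $\int\gd(u)^2=\int|\nabla u|^2$ on $\Vc$, the minimizer exists and is unique. Differentiating $t\mapsto\Gc(tu_Y)$ at $t=1$ gives
\begin{equation}\label{eq:energy}
\int_{\Omega_s}u_Y\cdot e=\int_\Omega\gd(u_Y)^2+Y\int_\Omega\gd(u_Y).
\end{equation}

The suspension is a random family of particles $P_i\subset\R^d$ with centres $x_i$, and $\chi$ denotes the characteristic function of their union. We take for $\Omega_s$ the union of those $P_i$ with $x_i\in[2,L-2]^d$.

\begin{ass}\label{ass}
There are $\delta\in(0,1]$, $R\gs2$ and $\kappa>0$ such that:
\begin{enumerate}[i)]
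\item Each $P_i$ is a Lipschitz domain with $P_i\subset B(x_i,1)$ and $|P_i|\gs\delta$, and the balls $B(x_i,1+\delta)$ are disjoint.
\item The field $\chi$ is stationary with mean $\phi>0$, and its restrictions to any two sets at distance at least $R$ are independent.
\item The covariance $\Gamma(z):=\E[\chi(0)\chi(z)]-\phi^2$ satisfies $\int\Gamma\gs\kappa\phi$.
\end{enumerate}
\end{ass}

Condition iii) says that the structure factor at zero wavenumber is positive. It is needed only for lower bounds, and it follows from i) and ii) when $\phi$ is small (Example \ref{ex:dilute}). Note that $|\Gamma|\ls\phi$ and that $\Gamma(z)=0$ for $|z|\gs R$.

Throughout, $c$ and $C$ are positive constants that depend only on $\delta,R,\kappa$ and may change from line to line, and $A\lesssim B$ means $A\ls CB$. We always assume $L\gs C$. We set $\ell:=\log(1/\phi)$. As $\phi\ls(1+\delta)^{-d}$, we have $\ell\gtrsim1$. The norm of $L^q(\R^d)$ is $\|\cdot\|_q$, and $[F]_p:=(\E|F|^p)^{1/p}$ for a random variable $F$.

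\section{The yield limit problem}\label{sec:yield}

\subsection{Critical yield numbers and settling speeds}

\begin{definition}
The critical yield number and the mean settling speed are
\[
Y_c:=\sup_{u\in\Vc\setminus\{0\}}\frac{\int_{\Omega_s}u\cdot e}{\int_\Omega\gd(u)},
\qquad
V(Y):=\frac1{\phi L^d}\,\E\int_{\Omega_s}u_Y\cdot e .
\]
\end{definition}

If $Y\gs Y_c$ then $u_Y=0$ by \eqref{eq:energy}. If $Y<Y_c$ then $\Gc$ takes negative values and $u_Y\neq0$. The quantity $\phi L^d$ is comparable to the expected number of particles.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold, let $L\gs C$ and $\phi L^d\gs1$, and let $\Yc$ be given by \eqref{eq:law}. Then
\[
\Prob\big(c\,\Yc\ls Y_c\ls C\,\Yc\big)\gs1-2L^{-10}-\exp(-c\phi L^d).
\]
\end{thm}

Thus, for fixed $Y$, a large enough sample moves. How fast it moves depends strongly on the dimension.

\begin{thm}\label{thm:speed}
Let Assumption \ref{ass} hold.
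\begin{enumerate}[i)]
\item If $d=3$, $Y\gs C$ and $L\gs CY$, then $\phi^{CY^3}\ls V(Y)\ls\phi^{cY^3}$.
\item If $d=2$ and $\phi\log L\gs C(1+Y)^2$, then $c\log L\ls V(Y)\ls C\log L$.
\end{enumerate}
\end{thm}

\subsection{Reduction to a random load}

A solenoidal field with compact support has zero integral, so the mean weight of the suspension does no work. What matters is the fluctuating load
\[
\xi(g):=\int_\Omega(\chi-\phi)\,g .
\]
For an open set $O\subset\Omega$ we define, with suprema over nonzero solenoidal fields,
\[
W^*:=\sup_{u\in H^1_0(\Omega)}\frac{\xi(u\cdot e)}{\|\Ec u\|_1},
\qquad
W(O):=\sup_{u\in C_c^\infty(O)}\frac{\xi(u\cdot e)}{\|\nabla u\|_1}\ls W^*.
\]
Let $\eta\gs0$ be a smooth radial mollifier supported in $B(0,1)$, and let $\Omega':=(10,L-10)^d$. The next two lemmas are deterministic.

\begin{lem}\label{lem:load}
For every solenoidal $u\in H^1_0(\Omega)$,
\[
\|u-\eta*u\|_1+\Big|\int_{\Omega_s}u\cdot e-\xi(u\cdot e)\Big|\lesssim\|\Ec u\|_1 .
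\]
In particular $Y_c\lesssim1+W^*$.
\end{lem}

\begin{proof}
Let $G$ be the fundamental solution of the Laplacian. By the mean value property $G-\eta*G$ vanishes outside the unit ball, and its gradient is integrable. As $\Delta u=2\div\Ec u$, we have $u-\eta*u=2(G-\eta*G)*\div\Ec u$, which bounds the first term.

Since $\xi(u\cdot e)=\int_\Omega\chi\,u\cdot e$, the second term is at most the integral of $|u|$ over the points within distance $3$ of $\partial\Omega$. Let the unit vector $b$ make an angle at most $\pi/3$ with the normal to a face. Integrating $\partial_b(u\cdot b)=b\cdot(\Ec u)b$ along lines, we bound the integral of $|u\cdot b|$ over the layer next to this face by $6\|\Ec u\|_1$. Such vectors $b$ span $\R^d$.
\end{proof}

\begin{lem}\label{lem:rigid}
For every solenoidal $u\in C_c^\infty(\Omega')$ there is $\tilde u\in\Vc$, supported within distance $5$ of the support of $u$, such that
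\[
\|\nabla\tilde u\|_q\lesssim\|\nabla u\|_q\quad(q=1,2),\qquad
\int_{\Omega_s}\tilde u\cdot e\gs\xi(u\cdot e)-C\|\nabla u\|_1 .
\]
Moreover, $Y_c\gtrsim1+W(\Omega')$ whenever $\Omega_s\neq\emptyset$.
\end{lem}

\begin{proof}
Let $w=\eta*u$. On $B(x_i,2)$, Poincar\'e's lemma gives $w-w(x_i)=\curl A_i$, where $A_i$ is a stream function if $d=2$ and a vector potential if $d=3$, and
\[
\|A_i\|_{C^2(B(x_i,2))}\lesssim\|\nabla w\|_{C^1(B(x_i,2))}\lesssim\int_{B(x_i,3)}|\nabla u| .
\]
Let $\vartheta_i\in C_c^\infty(B(x_i,1+\delta))$ be translates of one cutoff, equal to $1$ on $B(x_i,1)$. The field $\tilde u:=w-\sum_i\curl(\vartheta_iA_i)$ is solenoidal, equals $w(x_i)$ on $P_i$, and has the stated support. The balls $B(x_i,3)$ have bounded overlap, so $\|\nabla\tilde u\|_q+\|\tilde u-u\|_q\lesssim\|\nabla u\|_q$. Lemma \ref{lem:load} applied to $\tilde u$ completes the first claim, which in turn gives $W(\Omega')\lesssim1+Y_c$.

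If $P_i\subset\Omega_s$, we test with $\curl(\vartheta_iA)$, where $A$ is affine, $A(x_i)=0$ and $\curl A=e$. This gives $Y_c\gtrsim1$, and the last claim follows.
\end{proof}

\begin{lem}\label{lem:moments}
For bounded $g\in L^2(\R^d)$ and $p\gs1$,
\begin{align}
[\xi(g)]_p&\lesssim(\phi p)^{1/2}\|g\|_2+p\,\|g\|_\infty,\label{eq:mom1}\\
[\xi(g)]_p&\lesssim\phi^{1/4}p^{1/2}\|g\|_2+(p/\ell)\,\|g\|_\infty.\label{eq:mom2}
\end{align}
If in addition $g$ is supported in $\Omega$ and has finite total variation $TV(g)$, then
\begin{equation}\label{eq:var}
\kappa\phi\|g\|_2^2-C\phi\|g\|_\infty TV(g)\ls\E\,\xi(g)^2\ls C\phi\|g\|_2^2 .
\end{equation}
\end{lem}

\begin{proof}
Tile $\R^d$ by cubes $Q$ of side $R$ and sort them by parity into $2^d$ classes. Within a class the centred variables $\xi(g1_Q)$ are independent. They are bounded by $R^d\|g\|_\infty$ and have variance at most $\phi R^d\|g1_Q\|_2^2$. A centred variable $F$ with $|F|\ls b$ satisfies $\E\exp F\ls\exp(\E F^2\exp b)$. H\"older's inequality over the classes therefore gives
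\[
\log\E\exp\big(\pm\lambda\xi(g)\big)\ls C_0\phi\lambda^2\|g\|_2^2\exp(C_0\lambda\|g\|_\infty),\qquad\lambda>0.
\]
If the right side is at most $A\lambda^2$ for $\lambda\ls\lambda_0$, then the inequality $|F|^p\ls(p/\lambda)^p\exp(\lambda|F|)$ with $\lambda=\min\{\lambda_0,(p/A)^{1/2}\}$ yields $[\xi(g)]_p\lesssim(pA)^{1/2}+p/\lambda_0$. The choices $\lambda_0=1/\|g\|_\infty$ and $\lambda_0=\ell/(2C_0\|g\|_\infty)$ give \eqref{eq:mom1} and \eqref{eq:mom2}.

Finally, \eqref{eq:var} follows from $\E\,\xi(g)^2=\iint\Gamma(z)g(x)g(x+z)\dd x\dd z$ and $\|g(\cdot+z)-g\|_1\ls|z|\,TV(g)$.
\end{proof}

\section{Yield numbers that prevent motion}\label{sec:upper}

The aim of this section is the following estimate.

\begin{thm}\label{thm:upper}
If $\phi L^d\gs1$ and $p=10\log L$, then $[W^*]_p\lesssim\Yc$.
\end{thm}

We split the velocity into dyadic length scales. In space each scale can be estimated separately. In the plane the scales must be treated together, which we do in four steps.
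\begin{itemize}
\item We show that one component of the strain rate controls the derivative of the velocity along a slip direction (Lemma \ref{lem:kernel}).
\item Given a velocity, we build a random sequence of directions, one for each scale, along which this component is small (Lemma \ref{lem:steer}).
\item We bound the integrals of the load along all such sequences at once (Lemma \ref{lem:paths}).
\item We integrate by parts along these directions (Section \ref{sec:parts}).
\end{itemize}

\subsection{Particular case: three dimensions, and extreme scales in the plane}\label{sec:scales}

We use cutoffs in the Gevrey class of order $2$, that is, functions whose derivatives of order $m$ are bounded by $A^{m+1}(m!)^2$ for some $A$. This class contains partitions of unity and is stable under products and under composition with analytic maps. The Fourier transform of a compactly supported member is bounded by $C\exp(-c|z|^{1/2})$, with constants depending only on $A$ and the support \cite[Ch.~1]{Rod}.

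Fix a radial cutoff $\beta$ in this class, supported in $\{1/2\ls|\omega|\ls2\}$, with $\sum_{r\in2^\Z}\beta(r\omega)=1$ for $\omega\ne0$. Let $\Pi_r$ be the Fourier multiplier with symbol $\beta(r\omega)$. From now on hats denote Fourier transforms. If $w$ is solenoidal and $\mu=\Ec w$, then
\begin{equation}\label{eq:invert}
\widehat w(\omega)=-2i|\omega|^{-2}\,\widehat\mu(\omega)\,\omega .
\end{equation}
Hence there is a matrix-valued Schwartz function $K^0$ such that
\begin{equation}\label{eq:scales}
\xi(w\cdot e)=\sum_r\xi(\Pi_rw\cdot e)=\sum_r\int\sigma_r:\mu,
\qquad\sigma_r(x):=r^{1-d}\,\xi\Big(K^0\Big(\frac{\cdot-x}r\Big)\Big).
\end{equation}
From $|\chi-\phi|\ls1$ and \eqref{eq:mom2} we obtain, for every $p\gs1$ and $x$,
\begin{equation}\label{eq:onescale}
[\sigma_r(x)]_p\lesssim\min\big\{r,\ \phi^{1/4}p^{1/2}r^{1-d/2}+(p/\ell)\,r^{1-d}\big\}.
\end{equation}
Note that $\phi^{1/4}p^{1/2}\lesssim(p/\ell)^{1/2}$. For $d=3$ we use the first bound when $r\ls(p/\ell)^{1/3}$ and the second otherwise, and find
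\begin{equation}\label{eq:stress3}
\Big[\sum_r|\sigma_r(x)|\Big]_p\lesssim(p/\ell)^{1/3}\qquad\text{for all }p\gs1 .
\end{equation}

For the rest of Section \ref{sec:upper}, $p=10\log L$. Let $u\in H^1_0(\Omega)$ be solenoidal with $\|\Ec u\|_1=1$, and put
\[
w:=\eta*u,\qquad\mu:=\Ec w,\qquad f:=\eta*|\Ec u| .
\]
Then $f$ is a probability density supported in $\Omega^+:=[-1,L+1]^d$, and $|\mu|\ls f\lesssim1$. Since $\Yc\gtrsim1$, Lemma \ref{lem:load} shows that it suffices to bound $\xi(w\cdot e)$ by a random variable $M$ that does not depend on $u$ and has $[M]_p\lesssim\Yc$. For a random field $F\gs0$, H\"older's inequality, Fubini's theorem and $|\Omega^+|^{1/p}\lesssim1$ give
\begin{equation}\label{eq:holder}
\int Ff\lesssim\|F\|_{L^p(\Omega^+)},\qquad\big[\|F\|_{L^p(\Omega^+)}\big]_p\lesssim\sup_x\,[F(x)]_p .
\end{equation}
With \eqref{eq:stress3}, this proves Theorem \ref{thm:upper} for $d=3$.

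Now let $d=2$ and $r_*:=(p/\phi)^{1/2}$. There are at most $C\ell$ dyadic scales in $((p/\ell)^{1/2},r_*]$, so \eqref{eq:onescale} gives
\[
\sum_{r\ls r_*}[\sigma_r(x)]_p\lesssim(p/\ell)^{1/2}+\ell\,\phi^{1/4}p^{1/2}\lesssim(p/\ell)^{1/2}.
\]
Also $|\sigma_r|\lesssim L^2/r$, so the scales $r>L^2$ contribute at most $C$. By \eqref{eq:holder}, we are left with the dyadic scales $r_1>\dots>r_n$ in $(r_*,L^2]$. Here $n\ls p/2$. We set
\[
\theta:=p^{-1/2},\qquad\text{so that }n\theta^2\ls1,
\]
and we shall bound the contribution of these scales by $C\phi^{1/2}p^{3/4}$.

\subsection{The plane case: slip directions}

Write $\beta$ as a sum of eight real, even Gevrey functions, each supported in a double cone of half-angle $\pi/8$. It suffices to treat one of them. We call it $\beta$ again, redefine $\Pi_r$ accordingly, and choose coordinates in which its cone is centred on the second axis. Let $\widehat g$ be a smooth real radial function, equal to $1$ on the support of $\beta$ and supported in $\{1/4\ls|\omega|\ls4\}$. Then
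\[
I_k:=\xi(\Pi_{r_k}w\cdot e)=\int Z_kv_k,\qquad
v_k:=\frac{\Pi_{r_k}w\cdot e}{r_k},\qquad
Z_k(x):=\frac1{r_k}\,\xi\Big(g\Big(\frac{\cdot-x}{r_k}\Big)\Big).
\]

For $\alpha\in\R$ let $a=a(\alpha)=(\cos\alpha,\sin\alpha)$, let $\perp$ denote rotation by $\pi/2$, and put
\[
N(\alpha):=\frac{a\otimes a^\perp+a^\perp\otimes a}{\sqrt2},\qquad
T(\alpha):=\frac{a^\perp\otimes a^\perp-a\otimes a}{\sqrt2}.
\]
These form an orthonormal basis of the symmetric trace-free matrices, and
\begin{equation}\label{eq:rotate}
N(\alpha+s/2)=\cos s\,N(\alpha)+\sin s\,T(\alpha).
\end{equation}
A slip along $a$ or along $a^\perp$ has strain rate parallel to $N(\alpha)$. The restriction to a cone selects one of these two families.

\begin{lem}\label{lem:kernel}
There are a $2$-Lipschitz map $\alpha\mapsto b(\alpha)$ into the unit circle and kernels $K$, $K_\alpha$, with $|K(z)|+|K_\alpha(z)|\lesssim\exp(-c|z|^{1/2})$ uniformly in $\alpha$, such that
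\begin{align*}
v_k(x)&=\int K(z):\mu(x-r_kz)\dd z,\\
r_k\,\partial_{b(\alpha)}v_k(x)&=\int K_\alpha(z)\,T(\alpha):\mu(x-r_kz)\dd z .
\end{align*}
\end{lem}

\begin{proof}
The first formula follows from \eqref{eq:invert}. Let $\gamma$ be the continuous $\pi/2$-periodic function that equals $\alpha$ on $[-\pi/6,\pi/6]$ and is affine on $[\pi/6,\pi/3]$, and set $b(\alpha):=a(\gamma(\alpha))$. Writing $w=\nabla^\perp\psi$, we compute $T(\alpha):\widehat\mu=-\sqrt2\,(\omega\cdot a)(\omega\cdot a^\perp)\widehat\psi$. The second formula therefore holds with
\[
\widehat{K_\alpha}(\omega)=\beta(\omega)\,\frac{(\omega\cdot b(\alpha))\,(\omega^\perp\cdot e)}{\sqrt2\,(\omega\cdot a)(\omega\cdot a^\perp)} .
\]
Up to sign this is $\pi/2$-periodic in $\alpha$. If $|\alpha|\ls\pi/6$, then $b=a$, the factor $\omega\cdot a$ cancels, and $|\omega\cdot a^\perp|\gs|\omega|\cos(7\pi/24)$ on the cone. If $\pi/6\ls\alpha\ls\pi/3$, both factors of the denominator have modulus at least $|\omega|\sin(\pi/24)$ on the cone. In each case the fraction is analytic near the support of $\beta$, uniformly in $\alpha$, which gives the decay.
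\end{proof}

\subsection{Following the slip lines}

A \emph{path} is a sequence $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_n)\in(\theta\Z)^n$ with $\alpha_1=0$. To a path we associate
\[
S(\boldsymbol\alpha)^2:=1+\sum_{k<n}(\alpha_{k+1}-\alpha_k)^2,\qquad b_k:=b(\alpha_k),
\]
and the positive definite symmetric matrices $B_k$ defined by
\[
|B_kv|^2:=\frac1{r_k^2}\sum_{i\ls k}2^{i-k}\big(\theta^2(v\cdot b_i)^2+(v\cdot b_i^\perp)^2\big).
\]
When the path turns slowly, $\{|B_kv|\ls1\}$ is an ellipse of width about $r_k$ and length about $r_k/\theta$, directed along $b_k$. The matrix $B_k$ depends only on $\alpha_1,\dots,\alpha_k$. Since $r_{k+1}=r_k/2$,
\begin{equation}\label{eq:B}
r_k|B_kv|\ls2|v|,\qquad|B_kv|\ls2^{-(j-k)/2}|B_jv|\quad\text{for }j\gs k .
\end{equation}
Moreover $|b_k\cdot b_i^\perp|^2\ls4(k-i)\sum_{i\ls j<k}(\alpha_{j+1}-\alpha_j)^2$, and summation gives
\begin{equation}\label{eq:aligned}
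\sum_kr_k^2|B_kb_k|^2\lesssim S(\boldsymbol\alpha)^2 .
\end{equation}

We now freeze the suspension and the field $u$, and choose a path at random. Averages over this auxiliary randomness are written $\av{\cdot}$. Let $X$ have density $f$ and put $\nu:=\mu(X)/f(X)$, so that $|\nu|\ls1$. Let $\zeta_1,\dots,\zeta_n$ be independent of each other and of $X$, with density $h(\zeta)$ proportional to $\exp(-(1+|\zeta|^2)^{1/8})$. Starting from $\alpha_1=0$, define for $k=1,\dots,n$
\begin{gather*}
y_k:=X+B_k^{-1}\zeta_k,\qquad m_k:=\av{\nu\mid\Fc_k},\qquad t_k:=T(\alpha_k):m_k,\\
\alpha_{k+1}:=\alpha_k+\theta\operatorname{trunc}\big(t_k/(2\theta)\big),
\end{gather*}
where $\Fc_k$ is generated by $y_1,\dots,y_k$ and $\operatorname{trunc}$ rounds towards zero to an integer. Thus $\alpha_{k+1}$ and $B_{k+1}$ are $\Fc_k$-measurable. We complete the martingale $(m_k)$ by $m_{n+1}:=\nu$.

\begin{lem}\label{lem:steer}
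We have $S(\boldsymbol\alpha)^2\ls p$ and
\[
\Big\langle S(\boldsymbol\alpha)^2+\sum_{k=1}^n\big(t_k^2+r_k^2|B_kb_k|^2+|m_{k+1}-m_k|^2\big)\Big\rangle\lesssim1 .
\]
\end{lem}

\begin{proof}
The number $s_k:=2(\alpha_{k+1}-\alpha_k)$ satisfies $s_kt_k\gs0$ and $|t_k|-2\theta\ls|s_k|\ls|t_k|\ls1$. This gives the first claim. By \eqref{eq:rotate} and $|m_k|\ls1$,
\[
N(\alpha_{k+1}):m_k\gs N(\alpha_k):m_k-\frac{s_k^2}2+s_k\sin s_k\gs N(\alpha_k):m_k+\frac{s_k^2}3 .
\]
The left side has the same average as $N(\alpha_{k+1}):m_{k+1}$. Summing over $k$ we get $\sum_k\av{s_k^2}\ls6$. This bounds the averages of $S^2$, of $\sum t_k^2$ because $n\theta^2\ls1$, and of the sum in \eqref{eq:aligned}. Lastly, the martingale increments are orthogonal and $|\nu|\ls1$.
\end{proof}

Given $X=x$, the observations $y=(y_1,\dots,y_k)$ have the density
\[
Q_k(x)=Q_k(x;y):=\prod_{j\ls k}\det B_j\;h\big(B_j(y_j-x)\big),
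\]
in which $B_j$ is a function of $y_1,\dots,y_{j-1}$. Integrating first in $y_k$, then in $y_{k-1}$ and so on, we find $\int Q_k(x;y)\dd y=1$ for every $x\in\R^2$. So the $Q_k(\cdot\,;y)$ form a smooth partition of unity. From $|\log h(\zeta)-\log h(\zeta')|\ls\min\{|\zeta-\zeta'|,|\zeta-\zeta'|^{1/4}\}$ and \eqref{eq:B} we obtain
\begin{equation}\label{eq:Q}
|\log Q_k(x+v)-\log Q_k(x)|\lesssim\min\big\{|B_kv|,\,|B_kv|^{1/4}\big\}.
\end{equation}

\subsection{The load along a path}

For any path we define the damped integrals
\[
\Xi_k(x):=\int_0^\infty\exp(-\theta s)\,Z_k(x-sr_kb_k)\dd s,
\qquad\text{so that}\quad(\theta+r_k\partial_{b_k})\Xi_k=Z_k .
\]
For $z,\zeta\in\R^2$ and integers $l\gs0$, let
\begin{align*}
F_z(x,\boldsymbol\alpha)^2&:=\sum_{k\ls n}\Xi_k(x+r_kz)^2,\\
F_{z,\zeta,l}(x,\boldsymbol\alpha)^2&:=\sum_{k\ls n-l}\big(\Xi_k(x+r_kz+B_{k+l}^{-1}\zeta)-\Xi_k(x+r_kz)\big)^2 .
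\end{align*}
For either kind of index $\bullet$, set
\[
M_\bullet:=\Big\|\sup_{\boldsymbol\alpha}\frac{F_\bullet(\cdot,\boldsymbol\alpha)}{S(\boldsymbol\alpha)}\Big\|_{L^p(\Omega^+)} .
\]
These variables depend on the suspension but not on $u$.

\begin{lem}\label{lem:paths}
We have
\[
[M_z]_p\lesssim\phi^{1/2}p^{3/4},\qquad[M_{z,\zeta,l}]_p\lesssim2^{-l/4}|\zeta|^{1/2}\,\phi^{1/2}p^{3/4}.
\]
Moreover, the random path built from any $u$ satisfies $\av{F_\bullet(X,\boldsymbol\alpha)^2}\lesssim M_\bullet^2$.
\end{lem}

\begin{proof}
Fix $x$ and a path. We have $\Xi_k(x)=\xi(G_k(\cdot-x))$, where
\[
|\widehat{G_k}(\omega)|^2=\frac{r_k^2\,|\widehat g(r_k\omega)|^2}{\theta^2+(r_k\omega\cdot b_k)^2}.
\]
By Plancherel's theorem, $\|G_k\|_2^2\lesssim1/\theta$ and
\[
\|G_k(\cdot-v)-G_k\|_2^2\lesssim\int_{|\omega|\ls4}\frac{\min\{1,(\omega\cdot v/r_k)^2\}}{\theta^2+(\omega\cdot b_k)^2}\dd\omega
\lesssim\frac{|v\cdot b_k|}{r_k}+\frac{|v\cdot b_k^\perp|}{\theta r_k}\lesssim\frac{|B_kv|}\theta .
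\]
Also $|B_kB_{k+l}^{-1}\zeta|\ls2^{-l/2}|\zeta|$ by \eqref{eq:B}. Thus $F_\bullet^2=\sum_k\xi(g_k)^2$, where $\widehat{g_k}$ is supported in $\{1/4\ls r_k|\omega|\ls4\}$ and $\|g_k\|_2\lesssim A$. Here $A=\theta^{-1/2}$ in the first case and $A=2^{-l/4}|\zeta|^{1/2}\theta^{-1/2}$ in the second.

Let $\lambda\in\R^n$ be a unit vector. The annuli have bounded overlap, so $\|\sum\lambda_kg_k\|_2\lesssim A$. They lie in $\{|\omega|\ls4/r_*\}$, so $\|\sum\lambda_kg_k\|_\infty\lesssim A/r_*$. By \eqref{eq:mom1} and the choice of $r_*$, we get $[\sum\lambda_k\xi(g_k)]_p\lesssim(\phi p)^{1/2}A$. Taking the maximum of $m$ variables increases a bound on $[\cdot]_p$ by at most the factor $m^{1/p}$. The unit sphere has a $\frac12$-net with at most $5^n$ points, and therefore
\[
[F_\bullet(x,\boldsymbol\alpha)]_p\lesssim(\phi p)^{1/2}A .
\]
Next let $i\gs0$. A path with $S\ls2^i$ is determined by integers $(\alpha_{k+1}-\alpha_k)/\theta$ whose squares sum to at most $4^ip$. The number of these paths is at most
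\[
\exp(p)\Big(\sum_{j\in\Z}\exp(-4^{-i}j^2)\Big)^n\ls\exp(p)\,(3\cdot2^i)^n .
\]
As $n\ls p/2$, its $p$-th root is at most $C2^{i/2}$. Sorting the paths according to $2^{i-1}<S\ls2^i$, we get
\[
\Big[\sup_{\boldsymbol\alpha}\frac{F_\bullet(x,\boldsymbol\alpha)}{S(\boldsymbol\alpha)}\Big]_p\lesssim\sum_{i\gs0}2^{-i/2}(\phi p)^{1/2}A .
\]
The moment bounds now follow from \eqref{eq:holder}.

For the last claim, consider the measure $D\mapsto\av{S(\boldsymbol\alpha)^21_{X\in D}}$ on $\Omega^+$. By Lemma \ref{lem:steer} it has mass at most $C$ and density at most $Cp$. We integrate $\sup_{\boldsymbol\alpha}(F_\bullet/S)^2$ against it and use H\"older's inequality with exponent $p/2$.
\end{proof}

\subsection{Integration by parts along the path}\label{sec:parts}

\begin{proof}[Proof of Theorem \ref{thm:upper} for $d=2$]
We insert the partition of unity into $I_k$. For fixed $y$ the direction $b_k$ is constant, so
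\begin{align*}
I_k&=\iint Q_k\,v_k\,(\theta+r_k\partial_{b_k})\Xi_k\dd x\dd y\\
&=\iint Q_k\,\Xi_k\,\big((\theta-r_k\partial_{b_k}\log Q_k)\,v_k-r_k\partial_{b_k}v_k\big)\dd x\dd y .
\end{align*}
We apply Lemma \ref{lem:kernel} with $\alpha=\alpha_k$ and replace $x$ by $x+r_kz$. For fixed $z$ put
\[
\Lambda_k(x):=\frac{Q_k(x+r_kz)}{Q_k(x)},\qquad H_k(x):=\Lambda_k(x)\,\Xi_k(x+r_kz).
\]
Since $(X,y)$ has density $f(x)Q_k(x;y)$, the result is $I_k=\int(I_k'(z)-I_k''(z))\dd z$, where
\begin{align*}
I_k'(z)&:=\av{H_k(X)\,\big(\theta-r_k\partial_{b_k}\log Q_k(X+r_kz)\big)\,K(z):\nu},\\
I_k''(z)&:=\av{H_k(X)\,K_{\alpha_k}(z)\,T(\alpha_k):\nu}.
\end{align*}
By \eqref{eq:Q} and \eqref{eq:B}, with $E_z:=\exp(C|z|^{1/4})$,
\begin{equation}\label{eq:Lambda}
\begin{gathered}
|\partial_{b_k}\log Q_k|\lesssim|B_kb_k|,\qquad\Lambda_k\ls E_z,\\
|\Lambda_k(x+v)-\Lambda_k(x)|\lesssim E_z|B_kv| .
\end{gathered}
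\end{equation}

In $I_k''$ we write $\nu=m_k+\sum_{j=k}^n(m_{j+1}-m_j)$. For $j\gs k$ the variable $H_k(y_j)K_{\alpha_k}(z)T(\alpha_k)$ is bounded and $\Fc_j$-measurable, hence orthogonal to $m_{j+1}-m_j$. Therefore
\begin{equation}\label{eq:mart}
\begin{aligned}
I_k''(z)={}&\av{K_{\alpha_k}(z)H_k(X)\,t_k}\\
&+\sum_{j=k}^n\av{K_{\alpha_k}(z)\big(H_k(X)-H_k(y_j)\big)\,T(\alpha_k):(m_{j+1}-m_j)}.
\end{aligned}
\end{equation}
Apart from the kernels, $I_k'$ and the first term of \eqref{eq:mart} are controlled by
\[
\sum_k\av{|H_k(X)|\,\big(\theta+r_k|B_kb_k|+|t_k|\big)}\lesssim E_z\av{F_z(X,\boldsymbol\alpha)^2}^{1/2}\lesssim E_zM_z ,
\]
where we used the Cauchy--Schwarz inequality and Lemmas \ref{lem:steer} and \ref{lem:paths}.

For the remaining terms fix $l\gs0$ and let $j=k+l$. As $y_j=X+B_j^{-1}\zeta_j$, \eqref{eq:Lambda} and \eqref{eq:B} give
\begin{align*}
|H_k(X)-H_k(y_j)|\lesssim{}&E_z\,\big|\Xi_k(X+r_kz+B_j^{-1}\zeta_j)-\Xi_k(X+r_kz)\big|\\
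&+E_z\,2^{-l/2}|\zeta_j|\,|\Xi_k(X+r_kz)| .
\end{align*}
The right side is a function of $\zeta_j$ and of $(X,\alpha_1,\dots,\alpha_j)$, and these two are independent. After squaring and averaging, we may thus replace $\zeta_j$ by an integration variable $\zeta$ that is the same for all $k$. By Lemma \ref{lem:paths},
\[
\sum_{k\ls n-l}\av{|H_k(X)-H_k(y_{k+l})|^2}\lesssim E_z^2\Big(\int M_{z,\zeta,l}^2\,h(\zeta)\dd\zeta+2^{-l}M_z^2\Big).
\]
We combine this with $\sum_j\av{|m_{j+1}-m_j|^2}\lesssim1$ by the Cauchy--Schwarz inequality, and sum over $l$. The decay of the kernels absorbs $E_z$, and we arrive at
\[
\sum_k|I_k|\lesssim\int\exp(-c|z|^{1/2})\Big(M_z+\sum_{l\gs0}\Big(\int M_{z,\zeta,l}^2\,h(\zeta)\dd\zeta\Big)^{1/2}\Big)\dd z=:M .
\]
The variable $M$ does not depend on $u$. Minkowski's inequality and Lemma \ref{lem:paths} give $[M]_p\lesssim\phi^{1/2}p^{3/4}$, as required.
\end{proof}

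\section{Settling mechanisms}\label{sec:lower}

We now exhibit velocities that attain each term of \eqref{eq:law}. Of the notation of Section \ref{sec:upper} we keep only $\sigma_r$.

\subsection{Dense clusters}

Fix a solenoidal $U\in C_c^\infty(B(0,1))$ with $U\cdot e\not\equiv0$, and let $U_{r,z}:=U((\cdot-z)/r)$.

\begin{prop}\label{prop:cluster}
There are constants $r_0,c_1,C_1>0$ such that, if $r\gs r_0$ and $B(z,r)\subset\Omega$,
\[
\Prob\big(\xi(U_{r,z}\cdot e)\gs c_1r^d\big)\gs\phi^{C_1r^d}.
\]
\end{prop}

\begin{proof}
The function $g:=U_{r,z}\cdot e$ has zero integral, so it is positive somewhere. Let $D$ be the set of points of $3R\,\Z^d$ where $g>0$. For large $r$ we have $\#D\lesssim r^d$ and $\sum_Dg\gtrsim r^d$. The event $A$ that $\chi=1$ on $D$ has probability $\phi^{\#D}$. Any $x$ is within distance $R$ of at most one point of $D$, so independence gives
\[
\E[\chi(x)\mid A]-\phi=\frac1\phi\sum_{x'\in D}\Gamma(x-x').
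\]
Using $\int\Gamma\gs\kappa\phi$ and $|\nabla g|\lesssim1/r$, we obtain $\E[\xi(g)\mid A]\gs\kappa\sum_Dg-Cr^{d-1}\gs2c_1r^d$ for large $r$. As $\xi(g)\lesssim r^d$ always, $\Prob(\xi(g)\gs c_1r^d\mid A)\gtrsim1$. This constant can be absorbed in $\phi^{C_1r^d}$ because $\ell\gtrsim1$.
\end{proof}

When the event of Proposition \ref{prop:cluster} occurs we call $B(z,r)$ a \emph{cluster}. In that case $W(B(z,r))\gtrsim r$.

\subsection{Branching slip lines}

In the plane, a slip line can be opened into a thin parallelogram whose two sides each carry half of the slip. For an opening angle $\theta$, the extra dissipation per unit length is of order $\theta^2$, while a favourable choice gains work of order $(\phi\theta)^{1/2}$. We repeat this on $\theta^{-2}$ scales.

\begin{prop}\label{prop:branch}
Let $d=2$ and let $B\subset\Omega$ be a disc of radius $\rho\gs C$. If $\phi\gs\rho^{-1/2}$, then $\E\,W(B)\gtrsim\phi^{1/2}(\log\rho)^{3/4}$.
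\end{prop}

\begin{proof}
Choose coordinates $(x_1,x_2)$ centred in $B$ with $e=(1,0)$. Let
\[
n:=\big\lfloor\tfrac12\log_{16}\rho\big\rfloor,\qquad\theta:=n^{-1/2},\qquad a_j:=16^{-j}\rho\gs\rho^{1/2}\quad(0\ls j\ls n).
\]

\emph{Construction.} A segment $s$ of generation $j$ is the graph of an affine function $\lambda_s$ over an interval $I_s$ of length $a_j$, together with a weight $w_s$. The root is the graph of $0$ over $(-\rho/2,\rho/2)$, with weight $1$. For $j<n$ put $h_s:=\theta\dist(\cdot,\R\setminus I_s)$ and cut $I_s$ into $16$ equal parts. The \emph{straight children} of $s$ are the $16$ pieces of the graph of $\lambda_s$, with weight $w_s$. Its \emph{split children} are the $32$ pieces of the graphs of $\lambda_s\pm h_s$, with weight $w_s/2$. This defines a deterministic tree in which all slopes have modulus at most $n^{1/2}$.

For $s$ of generation $j<n$, let $J_s$ be the middle quarter of $I_s$ and set
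\begin{gather*}
\psi_s(x):=\tfrac12\big(h_s(x_1)-|x_2-\lambda_s(x_1)|\big)_+,\\
A_s:=\{x:\ x_1\in J_s,\ \ \theta a_j/8<\lambda_s(x_1)-x_2<\theta a_j/4\}.
\end{gather*}
The support of $\psi_s$ is a parallelogram, and $\partial_2\psi_s=\frac12$ on its half $\{\lambda_s-h_s<x_2<\lambda_s\}$. Let $\varepsilon_s:=1$ if $\xi(1_{A_s})>0$, and $\varepsilon_s:=0$ otherwise. We call the root \emph{active}. If $s$ is active, then its split children are active when $\varepsilon_s=1$, and its straight children are active when $\varepsilon_s=0$. Summing over the active segments of generations $j<n$, define
\[
\psi:=\sum_{s\text{ active}}\varepsilon_sw_s\psi_s,\qquad u:=(\partial_2\psi,-\partial_1\psi).
\]
This field is solenoidal and vanishes outside $\{|x_1|\ls\rho/2,\ |x_2|\ls8\rho/15\}\subset B$.

\emph{Dissipation.} A splitting replaces the slope $\lambda_s'$ by $\lambda_s'\pm\theta$ with equal weights. Hence, summing over the active segments of generation $j$,
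\begin{equation}\label{eq:weights}
\sum w_sa_j=\rho,\qquad\sum w_sa_j(\lambda_s')^2\ls j\theta^2\rho\ls\rho .
\end{equation}
Let $D_s$ be the measure $(-\lambda_s',1)\otimes(-\lambda_s',1)\dd x_1$ carried by the segment $s$. Its mass is $a_j(1+(\lambda_s')^2)$. The function $\psi_s$ is continuous and piecewise affine, and the jumps of its gradient give
\[
\nabla^2\psi_s=\frac12\sum_{s'\text{ split child of }s}D_{s'}-D_s-\theta\,e\otimes e\;\mathcal H^1|_{\Delta_s}.
\]
Here $\Delta_s$ is the diagonal of the parallelogram above the midpoint of $I_s$, of length $\theta a_j$. In $\nabla^2\psi$ the measures $w_sD_s$ telescope, leaving the active segments of generation $n$ and the root. By \eqref{eq:weights}, $TV(u)\ls2\rho+\rho+n\theta^2\rho=4\rho$. Mollifying $u$, we conclude that $W(B)\gs\xi(\partial_2\psi)/(4\rho)$.

\emph{Work.} Let $s$ have generation $j<n$. Measured along $x_2$, the set $A_s$ is at distance at least $\theta a_j/8$ from the graphs of $\lambda_s$ and $\lambda_s\pm h_s$. The parallelograms of all descendants of $s$ are within $\sum_{i>j}\theta a_i/2\ls\theta a_j/30$ of these graphs. The distance to such a graph along $x_2$ is a $(1+n)^{1/2}$-Lipschitz function, and $a_j\gs\rho^{1/2}$. So for large $\rho$ the $R$-neighbourhood $A_s^+$ of $A_s$ meets no parallelogram of a descendant, and $\partial_2\psi_s=\frac12$ on $A_s^+$.

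The event that $s$ is active depends on $\chi$ in the sets $A_{s'}$ of its ancestors. By the first fact, applied to these ancestors, it is independent of $\varepsilon_s\xi(\partial_2\psi_s)$. By the second fact, and since $\varepsilon_s$ is independent of $\chi$ outside $A_s^+$,
\[
2\,\E[\varepsilon_s\xi(\partial_2\psi_s)]=\E[\varepsilon_s\xi(1_{A_s^+})]\gs\tfrac12\E|\xi(1_{A_s})|-[\xi(1_{A_s^+\setminus A_s})]_2 .
\]
Now $|A_s|=\theta a_j^2/32$, whereas the perimeter of $A_s$ and the area of $A_s^+\setminus A_s$ are at most $Cn^{1/2}a_j$. For large $\rho$ these are negligible compared with $|A_s|$, and $\phi|A_s|\gs1$. By \eqref{eq:var} and \eqref{eq:mom1}, both $[\xi(1_{A_s})]_2$ and $[\xi(1_{A_s})]_4$ are comparable to $(\phi|A_s|)^{1/2}$. By H\"older's inequality so is $[\xi(1_{A_s})]_1$. It follows that $\E[\varepsilon_s\xi(\partial_2\psi_s)]\gtrsim(\phi\theta)^{1/2}a_j$, and \eqref{eq:weights} gives
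\[
\E\,\xi(\partial_2\psi)=\sum_s\Prob(s\text{ active})\,w_s\,\E[\varepsilon_s\xi(\partial_2\psi_s)]\gtrsim n\rho\,(\phi\theta)^{1/2}=\rho\,\phi^{1/2}n^{3/4}.\qedhere
\]
\end{proof}

\subsection{Large containers}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:load}, Theorem \ref{thm:upper} and Markov's inequality, $Y_c\lesssim\Yc$ outside an event of probability $L^{-10}$.

The values of $\chi$ on $R\,\Z^d\cap\Omega'$ are independent, so $\Prob(\Omega_s=\emptyset)\ls\exp(-c\phi L^d)$. By Lemma \ref{lem:rigid}, it remains to show that $1+W(\Omega')\gtrsim\Yc$ outside an event of probability $L^{-10}$.

Define $r$ by $\phi^{C_1r^d}=L^{-1/2}$, so that $r$ is a constant multiple of $(\log L/\ell)^{1/d}$. If $r<r_0$, then trivially $1+W(\Omega')\gtrsim r$. Otherwise, $\Omega'$ contains at least $L$ balls of radius $r$ at mutual distance at least $R$. By Proposition \ref{prop:cluster} and independence, one of them is a cluster with probability at least $1-\exp(-L^{1/2})$, and then $W(\Omega')\gtrsim r$. This settles the case $d=3$, and also the case $d=2$ when the first term of $\Yc$ is the larger one.

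If $d=2$ and the second term is larger, then $\phi\gs\frac12(\log L)^{-3/2}$, because $\phi L^2\gs1$. Proposition \ref{prop:branch} thus applies to discs $B$ of radius $L^{1/2}$ and gives $\E\,W(B)\gtrsim\Yc$. On the other hand $[W(B)]_2\ls[W^*]_2\lesssim\Yc$. The Paley--Zygmund inequality yields $\Prob(W(B)\gs c\Yc)\gs c$. Since $\Omega'$ contains $cL$ such discs at mutual distance at least $R$, we have $W(\Omega')\gs c\Yc$ with probability at least $1-\exp(-cL)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:speed}]
Let $P:=\int_{\Omega_s}u_Y\cdot e$. By \eqref{eq:energy},
\begin{equation}\label{eq:P}
P\gs\|\nabla u_Y\|_2^2=-2\Gc(u_Y)\gs-2\Gc(v)\qquad\text{for all }v\in\Vc .
\end{equation}

i) Write $\gd=\gd(u_Y)$ and $\Sigma:=C+\sum_r|\sigma_r|$. Lemma \ref{lem:load} and \eqref{eq:scales} give
\[
P\ls\int_\Omega\Sigma\gd\ls\frac Y2\int_\Omega\gd+\frac12\int_\Omega\gd^2+\frac12\int_\Omega\Sigma^21_{\{\Sigma>Y/2\}} .
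\]
By \eqref{eq:energy}, $P\ls\int_\Omega\Sigma^21_{\{\Sigma>Y/2\}}$. Take $p=c_2\ell Y^3$ in \eqref{eq:stress3}. If $c_2$ is small and $Y$ is large, then $p\gs2$ and $[\Sigma(x)]_p\ls Y/6$. Therefore
\[
\E\big[\Sigma(x)^21_{\{\Sigma(x)>Y/2\}}\big]\ls(Y/2)^{2-p}(Y/6)^p\ls Y^2\phi^{c_2Y^3},
\]
and $V(Y)\ls Y^2\phi^{c_2Y^3-1}\ls\phi^{cY^3}$ for large $Y$.

For the lower bound let $r=C_2Y$. If $B(z,r)\subset\Omega'$ is a cluster, Lemma \ref{lem:rigid} applied to $U_{r,z}$ gives $\tilde u\in\Vc$ with
\[
-\Gc(\tilde u)\gs c_1r^3-C(1+Y)r^2-Cr\gs c_1r^3/2,
\]
provided $C_2$ is large. For $L\gs CY$ we can place $c(L/r)^3$ balls of radius $r$ in $\Omega'$ at mutual distance greater than $10$. The fields of those that are clusters have disjoint supports, so $\Gc$ is additive on them. Testing \eqref{eq:P} with their sum gives $\E P\gtrsim L^3\phi^{C_1r^3}$, and so $V(Y)\gs\phi^{CY^3}$.

ii) By Lemma \ref{lem:load}, $P\ls(\|\chi-\phi\|_{H^{-1}(\Omega)}+CL)\|\nabla u_Y\|_2$. With \eqref{eq:P} this gives $P\lesssim\|\chi-\phi\|_{H^{-1}(\Omega)}^2+L^2$. The Dirichlet Green function of $\Omega$ satisfies $0\ls G_\Omega(x,x')\ls\log(2L/|x-x'|)$, so
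\[
\E\|\chi-\phi\|_{H^{-1}(\Omega)}^2=\iint G_\Omega(x,x')\,\Gamma(x-x')\dd x\dd x'\lesssim\phi L^2\log L .
\]
As $\phi\log L\gs1$, the upper bound follows.

For the lower bound, consider all pairs $(r,z)$ with $r$ dyadic, $C\ls r\ls L^{1/2}$, $z\in2r\Z^2$ and $B(z,r)\subset\Omega'$. Put $\xi_{r,z}:=\xi(U_{r,z}\cdot e)$ and $A:=\sum\xi_{r,z}^2$. By \eqref{eq:var}, $\E\,\xi_{r,z}^2\gtrsim\phi r^2$, and hence $\E A\gtrsim\phi L^2\log L$. Since $\int U=0$, for $r\ls r'$ we have
\[
\Big|\int\nabla U_{r,z}:\nabla U_{r',z'}\Big|=\Big|\int U_{r,z}\cdot\Delta U_{r',z'}\Big|\lesssim(r/r')^3 .
\]
A ball of radius $r'$ meets at most $C(r'/r)^2$ of the balls of radius $r$, and a ball of radius $r$ meets at most $C$ of those of radius $r'$. By Schur's test, $u:=\lambda\sum\xi_{r,z}U_{r,z}$ satisfies $\|\nabla u\|_2^2\lesssim\lambda^2A$. Also $\xi(u\cdot e)=\lambda A$ and $\|\nabla u\|_1\ls L\|\nabla u\|_2$. For a small constant $\lambda>0$, Lemma \ref{lem:rigid} gives
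\[
-\Gc(\tilde u)\gs\lambda A-C\lambda(1+Y)LA^{1/2}-C\lambda^2A\gs cA-C(1+Y)^2L^2 .
\]
By \eqref{eq:P}, $V(Y)\gs c\log L-C(1+Y)^2/\phi$, which proves the claim.
\end{proof}

\section{Application examples}\label{sec:examples}

\begin{example}[Dilute suspensions]\label{ex:dilute}
Suppose that i) and ii) of Assumption \ref{ass} hold. If $\chi(0)=1$, then the particle covering the origin lies in $B(0,R)$, so
\[
\int\Gamma\gs\phi\delta-\phi^2|B(0,R)| .
\]
Condition iii) thus holds with $\kappa=\delta/2$ as soon as $\phi\ls\delta/(2|B(0,R)|)$. Below this fixed volume fraction, \eqref{eq:law} is valid for every such suspension, whatever the shapes of the particles and their local arrangement. One instance is Mat\'ern's model: take a Poisson process, delete every point that has a neighbour within distance $2+2\delta$, and centre unit balls at the remaining points. Here one may take $R=7+4\delta$.
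\end{example}

\begin{example}[Periodic arrays]
Let the particles instead form a fixed periodic array satisfying i), as in the last example of \cite{FIMPS}. The load $(\chi-\phi)e$ is bounded and periodic with zero mean, so the periodic Stokes problem with this force has a bounded stress $\sigma$. Then $\xi(u\cdot e)=\int\sigma:\Ec u$, and Lemma \ref{lem:load} bounds $Y_c$ independently of $L$. A computation on a periodic cell therefore underestimates the critical yield number of a random suspension by a factor that is unbounded in $L$.
\end{example}

\begin{example}[The largest stable sample]
Fix a large $Y$. Inverting \eqref{eq:law}, the suspension passes from rest to motion when $\log L$ is of order
\[
Y^3\log(1/\phi)\quad(d=3),\qquad\min\big\{Y^2\log(1/\phi),\ Y^{4/3}\phi^{-2/3}\big\}\quad(d=2).
\]
These sizes grow very quickly with $Y$, so there is no conflict with the observed stability of laboratory samples. In the plane, branching slip lines overtake clusters when $\log L$ is of order $(\phi\log(1/\phi))^{-2}$. This is a counterpart, for random suspensions, of the transition to convective settling found in \cite{FIMPS}. In space no such change of scaling occurs, and by Theorem \ref{thm:speed} the mean speed stays exponentially small in $Y^3$ in every large container. Plane computations should therefore be extrapolated to three dimensions with care.
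\end{example}

Several questions remain. We have not shown that $Y_c/\Yc$ converges as $L\to\infty$, as the corresponding ratio does for the scalar isoperimetric problem \cite{COP}. Our assumptions also exclude touching particles and the equilibrium hard sphere model, although the upper bound uses the randomness only through \eqref{eq:mom1} and \eqref{eq:mom2}. Finally, Theorem \ref{thm:speed} does not say whether, in space and for large $Y$, most particles are exactly at rest while the rare clusters sink.

\end{document}
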